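# Near-Exponential Size of Linear Programs for Joint Routing and Scheduling in Sparse Millimeter-Wave Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible schedules of an interference-free millimeter-wave backhaul are described by exponentially many odd-set constraints. Fast schedulers replace them with a small linear program and accept a loss in throughput. We ask how large such a program must be if only the throughputs have to be accurate and every base station has few neighbors. For $W$ single-RF-chain base stations and relative error $\varepsilon$, let $k=\min(W,1/\varepsilon)$. We show that some networks of maximum degree four require $2^{\Omega(k/\log k)}$ inequalities, whatever auxiliary variables are used. This holds for the max-min throughput if the scheduling constraints depend only on the topology. It holds for the throughput region even if they depend on the link capacities. At bounded degree, $W\cdot2^{O(k)}$ inequalities suffice. The main step is a random construction of $n$-node graphs of maximum degree three whose matching polytopes have extension complexity $2^{\Omega(n/\log n)}$. For such graphs, Rothvoss's theorem yields $2^{\Omega(\sqrt n)}$. Finally, we treat grid deployments and multiple RF chains.

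## I. Introduction

Millimeter-wave (mmWave) base stations (mmBSs) have a short range, so they are deployed densely and relay each other's traffic from a wired gateway (eNB). Narrow beams remove most interference. What remains is the constraint that an RF chain serves one link at a time. The links active in a slot therefore form a matching.

Yuan, Lin, Widmer and Hollick [1] give two methods for maximizing the max-min throughput in this model. The exact method generates matchings one at a time. The fast method first solves one small linear program for the link times and then schedules them by edge coloring. That program drops the odd-set constraints and compensates in part with auxiliary variables that account for idle RF chains. It can be handed to any solver, but its guarantee tends only to $2/3$ of the optimum.

Could better auxiliary variables make such a program exact, or nearly so? There are two reasons for hope. First, an operator needs correct throughputs rather than correct link times, and rerouting may repair link times that cannot be scheduled. Second, an mmBS has few neighbors, whereas the known exponential lower bounds for matchings concern complete graphs.

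We show that neither helps much in the worst case. On some networks of maximum degree four, an exact program needs $2^{\Omega(W/\log W)}$ inequalities. Here exact may mean either of two things: the constraints depend only on the topology and give the right max-min throughput for all capacities, or they are tailored to the capacities and give the right throughput region.

Our bounds also cover approximate programs. At maximum degree four, programs of polynomial size can guarantee error $O(1/\log W)$, but not error $o(1/(\log W\log\log W))$. The bounds are unconditional. They concern the size of a single program and do not conflict with the polynomial-time algorithm of [1].

Sec. II reviews earlier work and Sec. III sets up the model. Sec. IV gives two standard tools. In Sec. V we construct the hard graphs, and in Sec. VI we turn them into backhaul networks. Sec. VII covers grids and multiple RF chains, and Sec. VIII concludes.

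## II. Related Work

Hajek and Sasaki [3] solved joint routing and scheduling in polynomial time using Edmonds' description of the matching polytope [5]. Kodialam and Nandagopal [4] used node constraints and edge coloring to obtain a $2/3$ guarantee. Yuan et al. developed both approaches for mmWave backhaul [1], and later added interference and half-duplex constraints [2].

Yannakakis [6] related the size of linear programs to nonnegative rank. Rothvoss [7] proved that the matching polytope of the complete graph $K_m$ needs $2^{\Omega(m)}$ inequalities. Braun and Pokutta [8] and Sinha [9] proved bounds for its approximations. Simulating $K_m$ at bounded degree by splitting nodes takes $\Theta(m^2)$ nodes. This gives $2^{\Omega(\sqrt n)}$ on $n$ nodes, the best earlier bound we know at bounded degree. Small programs do exist for planar graphs [10] and for the cone at a single perfect matching [11].

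Closest in technique is the work of Göös, Jain and Watson [12], who proved a $2^{\Omega(n/\log n)}$ bound for independent set polytopes. From them, and from [7], we take the comparison of inputs with one, three and more violations. The count of seven, the Fano plane and the use of disjoint paths in a sparse graph also follow [12]. Our information estimate follows [13], [14], and our shuffling estimate adapts one of Hoang, Morris and Rogaway [15].

In contrast to [12], we cannot encode arbitrary parity checks, and the paths we use show up in the matchings and odd sets themselves. The new ingredient is a construction in which revealing these paths does not reveal where the extra violations are planted. We then transfer the bound from link times to throughputs.

## III. System Model

We use the model of [1]. A *topology* is a directed graph on one eNB and $W$ mmBSs. Each mmBS has one RF chain. The eNB has $R$ chains, where $R$ is at most its degree. The degree of a node is its number of neighbors. A *network* is a topology with link capacities $c_e>0$, equal on opposite links.

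A *slot* is a set of links that uses each node at most as often as it has RF chains. The *schedule polyhedron* $P$ is the convex hull of the incidence vectors of slots. Its points $t$ are the link time vectors that can be scheduled in unit time. After the eNB is expanded into $R$ copies, slots are matchings. By Edmonds' theorem [5], $P$ is then given by

$$t\ge0,\qquad t(\delta(v))\le1\ \text{ for all }v,\qquad t(E(O))\le\frac{|O|-1}{2}\ \text{ for all odd }O. \tag{1}$$

Here $\delta(v)$ is the set of links at $v$, and $E(O)$ is the set of links inside the node set $O$.

The throughput $h_v(t)$ of an mmBS $v$ is the sum of $c_et_e$ over its incoming links minus the same sum over its outgoing links. For a set $Q$ of link time vectors, let $\theta(Q)=\sup_{t\in Q}\min_vh_v(t)$. The *max-min throughput* is $\theta(P)$. The *throughput region* is
$$T=\{h(t):t\in P,\ h(t)\ge0\}.$$

**Definition 1 (Size).** The *size*, or extension complexity, of a polyhedron is the least number of inequalities in a linear system whose solution set projects onto it. Auxiliary variables and equations are free, and coefficients may be any real numbers.

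**Definition 2 (Relaxations).** Let $0\le\varepsilon\le1$.

(i) A *link time $\varepsilon$-relaxation* of a topology is a polyhedron $Q\supseteq P$ such that $\theta(Q)\le(1+\varepsilon)\theta(P)$ for all capacities.

(ii) A *throughput $\varepsilon$-relaxation* of a network is a polyhedron $T'$ with $T\subseteq T'\subseteq(1+\varepsilon)T$.

The constraints in the first step of the edge-coloring algorithm of [1] are of kind (i), with $\varepsilon=1/2$. Kind (ii) may depend on the capacities and need not mention link times at all.

Throughout, $k=\min(W,1/\varepsilon)$, with $k=W$ for $\varepsilon=0$. We write $[N]=\{1,\dots,N\}$ and $\mathrm{TV}$ for total variation distance. Information is measured in nats.

## IV. Preliminary: Size of a Relaxation

The upper bound comes from the well-known idea of keeping only small odd sets.

**Lemma 1.** For every fixed maximum degree $\Delta$, both kinds of $\varepsilon$-relaxation exist with size $W\cdot2^{O(k)}$.

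*Proof.* The expanded graph has at most $2W$ nodes and degree at most $2\Delta$. In (1), keep only the odd sets that are connected and have $|O|<1+1/\varepsilon$. Such a set has at most $2k$ nodes, so it is the node set of a walk with at most $4k$ steps. Hence at most $2W(2\Delta+1)^{4k}$ sets are kept. Call the resulting polyhedron $Q$.

For $t\in Q$ and a larger odd set, the node constraints give $t(E(O))\le|O|/2\le(1+\varepsilon)(|O|-1)/2$. The constraint of a disconnected odd set follows from the node constraints and the constraint of one of its odd components. Thus $P\subseteq Q\subseteq(1+\varepsilon)P$, which gives kind (i). The set $\{h(t):t\in Q,\ h(t)\ge0\}$ gives kind (ii). ∎

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. The next lemma is the easy direction of Yannakakis' theorem [6].

**Lemma 2.** Let $Q$ have size $\sigma$. Let $u_1,u_2,\dots$ be points of $Q$, and let $\varphi_1,\varphi_2,\dots$ be affine functions that are nonnegative on $Q$. Then the matrix $[\varphi_i(u_j)]$ has nonnegative rank at most $\sigma+1$.

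*Proof.* Lift each $u_j$ to a solution of the linear system. By Farkas' lemma, each $\varphi_i$ agrees on the solution set with a nonnegative combination of the constant $1$ and the slacks of the $\sigma$ inequalities. Evaluate these combinations at the lifts. ∎

## V. Hard Graphs of Degree Three

For a graph, we study the matrix
$$F(O,M)=|O|-2|M\cap E(O)|-\tfrac34,$$
indexed by its odd sets $O$ and matchings $M$. An entry is twice the slack of an odd-set constraint, plus $1/4$. The extra $1/4$ will absorb the approximation error in Sec. VI.

### A. Mixers

**Definition 3 (Mixer).** A *mixer of order $N$* is a graph of maximum degree at most four, with $N$ inputs and $N$ other nodes called outputs. It comes with a random family of node-disjoint paths $\Pi_1,\dots,\Pi_N$, where $\Pi_i$ runs from input $i$ to an output.

Independently of the paths, choose $s\in[N]$ uniformly. Let $C$ contain $s$, and each other index independently with probability $3/7$. Given $s$, $C$ and the paths $(\Pi_i)_{i\notin C}$, consider the conditional law of the output of $\Pi_s$. The *leak* of the mixer is the expected total variation distance between this law and the uniform law on the $|C|$ outputs that those paths do not use.

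**Lemma 3.** For even $N$ there are mixers of order $N$ with $O(N\log N)$ nodes and leak $O(1/N)$.

The mixer consists of $O(\log N)$ rounds of random swaps. The proof is in the Appendix.

### B. The construction

The Fano plane has seven points and seven lines. Each line has three points, each point is on three lines, and two distinct lines share exactly one point.

Take seven copies of a mixer of order $N$, one for each point. For each $i\in[N]$, join the seven copies of input $i$ into a clique, called *hub $i$*. The resulting graph $\Gamma$ has maximum degree at most 10. Its $7N$ outputs are called *terminals*.

A *row* is a node set $X$ of $\Gamma$ that contains an odd number of terminals. A *column* is an edge set $J$ in which every terminal has degree at most one and every other node has degree zero or two. A *violation* of $(X,J)$ is either an edge of $J$ with exactly one end in $X$, or a terminal in $X$ that $J$ does not touch. Let $\nu(X,J)$ be the number of violations.

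We turn $\Gamma$ into a graph $G_0$ in two steps.

1. Replace each terminal by $K_{11}$ and each other node by $K_{10}$. Attach the edges of $\Gamma$ at distinct clique nodes.
2. Replace each node, of degree $d$ say, by a path of $2d-1$ nodes. Attach its $d$ edges at the $d$ odd positions.

The graph $G_0$ has maximum degree three. Each node of $\Gamma$ has become a *gadget* of $O(1)$ nodes, and this number is odd exactly for terminals. So for a row $X$, the union $O_X$ of its gadgets is an odd set.

A column $J$ extends, by edges inside gadgets, to a matching $M_J$ that misses one node in the gadget of each untouched terminal and no other node. After step 1 this follows from the parity of the cliques. Step 2 preserves it, because a path with one odd position deleted has a perfect matching.

Counting the nodes of $O_X$ gives $|O_X|=2|M_J\cap E(O_X)|+\nu(X,J)$. Therefore
$$F(O_X,M_J)=\nu(X,J)-\tfrac34. \tag{2}$$

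### C. The rank bound

**Lemma 4.** If the mixer has leak at most $10^{-5}$, the matrix (2) has nonnegative rank at least $e^{N/7000}$.

*Proof.* Suppose that $\nu(X,J)-\frac34=\sum_{r=1}^KA_r(X)B_r(J)$ with all $A_r,B_r\ge0$. We define a random term $Z$ of this sum and bound from both sides the information that $Z$ carries about one special hub.

**Step 1: views.** A *view* $w$ consists of:

- a line $H_i$ for each hub $i$;
- for each $i$ and each of the four points $j\notin H_i$, a *visible* path in copy $j$ from input $i$ to a terminal, where these paths are disjoint and have no terminals in their interiors;
- three *marked* terminals that lie on no visible path.

For $x\in\{0,1\}^N$, define $X(w,x)$ as follows. Start with all nodes of $\Gamma$. Delete every unmarked terminal that lies on no visible path. Then delete the four visible paths of every hub with $x_i=1$. The number of terminals left is $3$ modulo $4$, so $X(w,x)$ is a row.

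For $y\in\{0,1,2,3\}^N$, define a column $J(w,y)$. For each hub with $y_i\ne0$, it contains the four visible paths and two hub edges that pair up their inputs. The value of $y_i$ selects one of the three pairings.

The visible paths of a hub lie all inside or all outside $X(w,x)$, so no edge is a violation. Hence
$$\nu\big(X(w,x),J(w,y)\big)=3+4\,\big|\{i:x_i=y_i=0\}\big|. \tag{3}$$

**Step 2: total information.** Fix a view $w$. Independently for each hub $i$, choose a uniform *type* $\tau_i\in\{\mathrm{row},\mathrm{col}\}$ and then a pair $(x_i,y_i)$:

- for type row, $x_i$ is uniform in $\{0,1\}$ and $y_i=1$;
- for type col, $x_i=1$ and $y_i$ is uniform in $\{0,1,2,3\}$.

By (3) there are always three violations. We can therefore define $Z\in[K]$ by
$$\Pr[Z=r\mid\tau,x,y]=\tfrac49\,A_r(X(w,x))\,B_r(J(w,y)).$$
Let $I_i(w)=I(Z;x_i,y_i\mid\tau)$, so that $0\le I_i(w)\le\ln4$. The pairs $(x_i,y_i)$ are independent given $\tau$, and so
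$$\sum_iI_i(w)\le I(Z;x,y\mid\tau)\le\ln K. \tag{4}$$

**Step 3: the special hub is hidden.** Draw independently the path families of the seven mixers, uniform lines $H_1,\dots,H_N$, and a uniform *special hub* $s$. Let $w$ be the view with these lines and the corresponding visible paths. Its marked terminals are the ends of the three paths of hub $s$ in the copies $j\in H_s$.

Let $w'$ be the same view, except that in each copy $j\in H_s$ we mark an independent uniform terminal among those on no visible path.

Given $s$ and $H_s$, the set $\{i:j\in H_i\}$ for a point $j\in H_s$ is distributed as $C$ in Definition 3. Given $s$, all lines and all visible paths, the three copies are independent. Hence the laws of $(s,w)$ and $(s,w')$ are within total variation distance $3\cdot10^{-5}$.

Given $w'$, the hub $s$ is uniform among the hubs whose line is $H_s$. Let $n_H$ be the number of hubs with line $H$. Then $\mathbb E[1/n_{H_s}]\le7/N$, because given the lines, $H_s=H$ with probability $n_H/N$. By (4), $\mathbb E\,I_s(w')\le7\ln K/N$. Therefore
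$$\mathbb E\,I_s(w)\le\frac{7\ln K}{N}+3\cdot10^{-5}\ln4. \tag{5}$$

**Step 4: comparing the seven lines.** Fix $s$, all $7N$ paths, and the lines and types of the hubs other than $s$. The line $H=H_s$ is still uniform. Let $w_H$ be the resulting view.

The vectors $(x_i)_{i\ne s}$ and $(y_i)_{i\ne s}$ are now independent of each other. Averaging over them, define
$$\alpha_{H,a}(r)=\mathbb E\,A_r(X(w_H,x))\ \text{ with }x_s=a,\qquad \beta_{H,b}(r)=\mathbb E\,B_r(J(w_H,y))\ \text{ with }y_s=b.$$
By independence, $\sum_r\alpha_{H,a}(r)\beta_{H',b}(r)$ is the expected value of $\nu(X(w_H,x),J(w_{H'},y))-\frac34$. This holds also for $H\ne H'$. Hubs other than $s$ contribute no violations. We use this in three ways.

*Seven violations.* If $x_s=0$, the row contains all seven paths of hub $s$ and does not depend on $H$. If $y_s=0$, the column uses none of them and does not depend on $H$. So we may write $\alpha_0=\alpha_{H,0}$ and $\beta_0=\beta_{H,0}$, and
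$$\sum_r\alpha_0(r)\beta_0(r)=\tfrac{25}4. \tag{6}$$

*One violation.* Let $H\ne H'$. With $x_s=1$, the row of $w_H$ contains the paths of hub $s$ indexed by $H$ and avoids the other four. With $y_s\neq0$, the column of $w_{H'}$ uses the four paths indexed outside $H'$. Let $b(H,H')$ be the pairing that joins the two points of $H\setminus H'$. One pair then lies inside the row and the other outside it. The only violation is the terminal indexed by $H\cap H'$, so
$$\sum_r\alpha_{H,1}(r)\,\beta_{H',b(H,H')}(r)=\tfrac14. \tag{7}$$

*Three violations.* For $(a,b)\ne(0,0)$, the vector $\mu^H_{ab}=\frac49\alpha_{H,a}\beta_{H,b}$ is a probability law on $[K]$. For the pairs that occur in Step 2, it is the law of $Z$ given $(x_s,y_s)=(a,b)$. Put
$$\xi_H=\mathrm{TV}(\mu^H_{11},\mu^H_{01})+\sum_{b\in\{0,2,3\}}\mathrm{TV}(\mu^H_{11},\mu^H_{1b}).$$

We claim that the average of $\xi_H$ over the seven lines exceeds $1/4$. For each $r$, suppressed in the notation, let
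$$m_H=\Big(\min_a\alpha_{H,a}\Big)\Big(\min_b\beta_{H,b}\Big).$$
Then $m_H\le\alpha_0\beta_0$. For $H\ne H'$ we also have
$$\min(m_H,m_{H'})\le\sqrt{m_Hm_{H'}}\le\tfrac12\big(\alpha_{H,1}\beta_{H',b(H,H')}+\alpha_{H',1}\beta_{H,b(H',H)}\big).$$
For each $r$, apply the first bound to a largest $m_H$, and the second to each other line paired with it. There are 42 ordered pairs of distinct lines, so (6) and (7) give
$$\sum_r\sum_Hm_H\le\tfrac{25}4+\tfrac12\cdot42\cdot\tfrac14=\tfrac{46}4. \tag{8}$$

In the other direction, writing $u^+=\max(u,0)$,
$$m_H\ge\alpha_{H,1}\beta_{H,1}-(\alpha_{H,1}-\alpha_{H,0})^+\beta_{H,1}-\alpha_{H,1}\sum_{b\ne1}(\beta_{H,1}-\beta_{H,b})^+.$$
Summing over $r$ gives $\sum_rm_H\ge\frac94(1-\xi_H)$. With (8), we obtain $\frac17\sum_H\xi_H\ge\frac{17}{63}>\frac14$, as claimed.

**Step 5: the special hub carries information.** Keep the conditioning of Step 4 and fix $H$. Let $I_{\rm row}$ and $I_{\rm col}$ be the mutual information between $Z$ and $(x_s,y_s)$ under the two types of hub $s$.

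Pinsker's inequality, $D_{\rm KL}\ge2\,\mathrm{TV}^2$, gives $\mathrm{TV}(\mu^H_{11},\mu^H_{01})\le\sqrt{2I_{\rm row}}$. Let $d_b$ be the total variation distance from $\mu^H_{1b}$ to the mean of these four laws. The same inequality gives $\sum_bd_b^2\le2I_{\rm col}$. By the triangle and Cauchy–Schwarz inequalities,
$$\xi_H\le\sqrt{2I_{\rm row}}+3d_1+d_0+d_2+d_3\le\sqrt{2I_{\rm row}}+\sqrt{24I_{\rm col}}\le\sqrt{26(I_{\rm row}+I_{\rm col})}.$$

Averaging $(I_{\rm row}+I_{\rm col})/2$ over $H$ and over everything fixed in Step 4 gives $\mathbb E\,I_s(w)$. Hence
$$\mathbb E\,I_s(w)\ge\frac{\mathbb E\,\xi_H^2}{52}\ge\frac1{832}.$$
Together with (5), this yields $\ln K\ge N/7000$. ∎

**Theorem 1.** For all sufficiently large $n$, some $n$-node graph of maximum degree three has a matching polytope of size $2^{\Omega(n/\log n)}$.

*Proof.* Build $G_0$ from the mixer of Lemma 3, with an even $N=\Theta(n/\log n)$ small enough that $G_0$ has at most $n$ nodes. Pad it with isolated nodes. The functions $|O|-2t(E(O))-\frac34$ are nonnegative on its matching polytope. Apply Lemmas 2 and 4. ∎

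## VI. Lower Bound for Throughput

Theorem 1 does not yet answer our question, because a relaxation may contain infeasible link times and still predict the right throughput. We now build a network in which the odd-set constraints of $G_0$ become constraints on throughputs.

### A. The network

Replace each edge $e=uv$ of $G_0$, with its ends in an arbitrary order, by a path $u,a_e,b_e,v$. The two outer links have capacity 2 and the middle link has capacity 1. Call the result the *core*, and let $n$ be its number of nodes.

Let $W\ge3n$. Give each core node $v$ a private neighbor $f_v$. Arrange the other $W-2n$ mmBSs in a path starting at the eNB, the *backbone*. Join each $f_v$ to its own backbone mmBS $z_v$, and call $(z_v,f_v)$ the *supply link* of $v$.

All links between mmBSs are bidirectional, $R=1$, and the maximum degree is four. Links outside the core are *auxiliary*. They form a tree rooted at the eNB, and *forward* means away from the eNB. Let $g_v(t)$ be the net inflow at a core node $v$ over core links.

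For a matching $M$ of $G_0$, define the slot
$$M'=\{(a_e,u),(v,b_e):e=uv\in M\}\cup\{(a_e,b_e):e\notin M\}.$$

For an odd set $O$ of $G_0$, define *prices* $p$. For $e\in E(O)$, set $p_{a_e}=0$ and $p_{b_e}=2$. All other core nodes have price 1, so the core prices sum to $n$. Set $p_{f_v}=p_v$, and give the eNB and the backbone price 0.

Let $O'=O\cup\{a_e,b_e:e\in E(O)\}$, which is an odd set. Put $U_O=|O'|-1\le n$.

**Lemma 5.** For every odd set $O$ and matching $M$ of $G_0$,
$$U_O+\tfrac14-p\cdot g(M')=F(O,M). \tag{9}$$
Moreover, let the auxiliary capacities be arbitrary, with capacity $\kappa_v$ on the supply link of $v$. Then every $t\in P$ satisfies
$$p\cdot h(t)\le U_O+\sum_{v\in\text{core}}\kappa_vp_v. \tag{10}$$

*Proof.* Per unit of time, a link $(u,v)$ contributes the *value* $c_{(u,v)}(p_v-p_u)$ to $p\cdot h$.

For $e=uv\in E(O)$, the links $(a_e,u)$, $(v,b_e)$ and $(a_e,b_e)$ have value 2, and their reverses have value $-2$. All other core links have value 0. Hence $p\cdot g(M')=2|E(O)|+2|M\cap E(O)|$. Since $U_O=|O|+2|E(O)|-1$, this proves (9).

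The core links of positive value lie inside $O'$, so a slot contains at most $U_O/2$ of them. The only auxiliary links of positive value are forward supply links, with value $\kappa_vp_v$. This proves (10). ∎

### B. The size of its relaxations

**Lemma 6.** Let the mixer have order $N$ and leak at most $10^{-5}$, and let $\varepsilon\le1/(100n)$. Each of the following has size at least $e^{N/7000}-2n-1$:

(i) every link time $\varepsilon$-relaxation of the above topology;

(ii) every throughput $\varepsilon$-relaxation of the network in which supply links have capacity 2 and the other auxiliary links have capacity $\Lambda=200n^2$.

*Proof.* Put $\eta=1/(100n)$ and $\lambda=1-3\eta\ge0.97$. For each matching $M$, let $t^M\in P$ be the following four-slot schedule. The first slot has length $\lambda$ and contains $M'$ and all forward supply links. The other three have length $\eta$. They contain, respectively, all links $(f_v,v)$, the odd-numbered forward backbone links, and the even-numbered ones.

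(i) Let $Q$ be the relaxation. Let $Q'$ consist of those $t\in Q$ that have the same auxiliary link times as the vectors $t^M$ and satisfy $|g_v(t)|\le2$ at all core nodes. This adds $2n$ inequalities, and $Q'$ contains every $t^M$.

Fix $t\in Q'$. We choose auxiliary capacities so that $t$ gives every mmBS throughput exactly 3. The link $(f_v,v)$ must carry $3-g_v(t)$, and the supply link of $v$ must carry $6-g_v(t)$. Each backbone link must carry the total needed beyond it. All these amounts are positive, so we can set each capacity to the amount divided by the link time. In particular, $\kappa_v=(6-g_v(t))/\lambda$.

For these capacities $\theta(Q)\ge3$, so $\theta(P)\ge3/(1+\varepsilon)$. The prices are nonnegative and sum to $2n$. Applying (10) to an optimal schedule gives
$$\frac{6n}{1+\varepsilon}\le U_O+\frac{6n-p\cdot g(t)}{\lambda}.$$
Consequently,
$$\frac{p\cdot g(t)}{\lambda}\le U_O+6n\Big(\frac{3\eta}{\lambda}+\varepsilon\Big)\le U_O+\frac14.$$
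So the affine function $\varphi_O(t)=U_O+\frac14-p\cdot g(t)/\lambda$ is nonnegative on $Q'$. By (9), $\varphi_O(t^M)=F(O,M)$. Lemmas 2 and 4 give the bound.

(ii) Shorten the link times in the last three slots of $t^M$ so that all mmBSs outside the core have throughput zero. This is possible because each link in those slots then carries at most $2n=\Lambda\eta$. The resulting throughput vector $h^M$ has $h^M_v=\lambda(2+g_v(M'))\ge0$ at core nodes, so it lies in $T$.

By (10), every $h$ in the relaxation satisfies $p\cdot h\le(1+\varepsilon)(U_O+2n)$. Since $U_O+2n\le3n$ and $3n(\varepsilon+3\eta)/\lambda\le\frac14$, the function
$$\varphi_O(h)=U_O+2n+\tfrac14-p\cdot h/\lambda$$
is nonnegative on the relaxation. By (9), $\varphi_O(h^M)=F(O,M)$. Apply Lemmas 2 and 4 again. ∎

**Theorem 2.** There are absolute constants $\gamma,k_0>0$ with the following property. Whenever $k=\min(W,1/\varepsilon)\ge k_0$, there is a topology with $W$ mmBSs, $R=1$ and maximum degree four such that:

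(i) every link time $\varepsilon$-relaxation has size at least $2^{\gamma k/\log k}$;

(ii) for some capacities in $\{1,2,\Lambda\}$ with $\Lambda\le k^2$, every throughput $\varepsilon$-relaxation has size at least $2^{\gamma k/\log k}$.

*Proof.* With the mixer of Lemma 3, the core has $n=O(N\log N)$ nodes. Choose an even $N=\Theta(k/\log k)$ with $100n\le k$. Then $3n\le W$, $\varepsilon\le1/(100n)$ and $200n^2\le k^2$. For large $k$, the leak is at most $10^{-5}$ and $2n+1\le\frac12e^{N/7000}$. Apply Lemma 6. ∎

Thus the truncation in Lemma 1 has the best possible dependence on $k$, up to a logarithm in the exponent. It has polynomial size when $k=O(\log W)$. By Theorem 2, polynomial size on all networks of maximum degree four forces $k=O(\log W\log\log W)$.

## VII. Extension to Other Scenarios

### A. Grid deployments

The networks of Theorem 2 have no geometric structure. The simulations in [1] place the mmBSs on a square grid with the eNB at its center. For such deployments with bounded link length, we determine the exponent up to a constant factor.

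**Theorem 3.** Let the mmBSs occupy a $\sqrt W\times\sqrt W$ unit grid, and let all links have length at most a constant $\rho\ge1$. Then both kinds of relaxation exist with $\varepsilon=0$ and size $2^{O(\sqrt W)}$. If $\rho$ is a sufficiently large constant, then for some choice of links and capacities both kinds need size $2^{\Omega(\sqrt W)}$ at $\varepsilon=0$.

*Proof.* Cut the plane into vertical strips of width $\rho$, and assign each link to the strip of its left end. A strip has $O(\sqrt W)$ links, and links of nonadjacent strips share no node. Form a layered graph with one layer per strip. Its nodes are the slots made of that strip's links. Join two slots in consecutive layers if their union is a slot.

Paths through all layers correspond to slots of the network. So the unit flow polytope of the layered graph maps linearly onto $P$, and it has $2^{O(\sqrt W)}$ inequalities. Adding $h(t)\ge0$ describes $T$.

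For the lower bound, use a crossbar as the mixer. It has $N$ horizontal and $N$ vertical paths, all disjoint, and an edge between horizontal path $i$ and vertical path $a$ at position $(i,a)$. The inputs are the left ends and the outputs are the bottom ends. For a uniform permutation $\pi$, the path $\Pi_i$ follows horizontal path $i$ and then vertical path $\pi(i)$. The leak is zero.

Build the network of Sec. VI from this mixer. Each of the $N\times N$ positions gives rise to $O(1)$ nodes $v$, $f_v$ and $z_v$. Links outside the backbone join equal or adjacent positions.

For a suitable even $N=\Theta(\sqrt W)$, cut the grid into $N\times N$ rectangles of bounded size, each large enough to hold the nodes of one position. Route the backbone through all nodes $z_v$ and all unused grid points. It visits the rectangles along a Hamiltonian cycle of the $N\times N$ array, starting at the eNB. All links now have bounded length, and Lemma 6 applies. ∎

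### B. Multiple RF chains at each node

Suppose every node has $q$ RF chains, modeled by the node expansion of [1]. A slot is then a nonnegative integer vector of data streams on the links, with at most $q$ streams at each node.

For even $q$, the constraints $t\ge0$ and $t(\delta(v))\le q$ are already exact. Indeed, the vertices of this polytope are half-integral for $q=1$ [16, Ch. 30], and hence integral for even $q$. For odd $q$, the lower bound persists.

**Theorem 4.** For every fixed odd $q$, Theorem 2 holds with $q$ RF chains at every node, and with constants depending on $q$.

*Proof.* Each gadget of $G_0$ has a half-integral fractional perfect matching. On $K_{10}$ take a perfect matching, and on $K_{11}$ put weight $\frac12$ on a Hamiltonian cycle. Extend this along each path of step 2 by averaging the completions for the edges used at that node. Let $\omega$ be the union over all gadgets.

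For a matching $M$ with incidence vector $\chi^M$, the vector $m=\chi^M+(q-1)\omega$ is integral and has load at most $q$ at every node. Let $M'$ place $m_e$ streams on each of the links $(a_e,u)$ and $(v,b_e)$, and $q-m_e$ streams on $(a_e,b_e)$. Redefine $U_O=q|O'|-1$.

If $O$ is a union of gadgets, then $2m(E(O))=2|M\cap E(O)|+(q-1)|O|$. Also $p\cdot g(M')=2q|E(O)|+2m(E(O))$. So (9) holds for these sets, which are the only ones used in Lemma 4. Since $q|O'|$ is odd, a slot has at most $U_O/2$ streams inside $O'$. So (10) holds with $q\kappa_v$ in place of $\kappa_v$.

Now repeat the proof of Lemma 6 with $q$ streams on each active auxiliary link, $\eta=1/(100qn)$, $\varepsilon\le\eta$ and $\Lambda=2n/\eta$. In part (i), use the bound $|g_v|\le2q$ and the target throughput $3q$. In part (ii), replace $U_O+2n$ by $U_O+2qn$. The factor $q$ in the error terms cancels against the smaller $\eta$. Finally, choose $N$ so that $100qn\le k$. ∎

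## VIII. Conclusions

Sparse links and free routing do not give joint routing and scheduling a small exact linear program. On networks of maximum degree four, the worst-case size of both kinds of $\varepsilon$-relaxation lies between $2^{\Omega(k/\log k)}$ and $W\cdot2^{O(k)}$. In the worst case, then, auxiliary variables such as the idle-RF-chain times of [1] can do little better than a list of the small connected odd sets.

We have not closed the logarithmic gap, which comes from the depth of the mixer. The hard networks also use widely differing capacities that do not come from a path loss model. The size of the throughput region under a bounded capacity ratio remains open.

## Appendix: Proof of Lemma 3

Let $\ell=\lceil18\ln N\rceil$, and let $\pi_1,\dots,\pi_\ell$ be perfect matchings of $[N]$. The mixer has nodes $(l,a)$ for $0\le l\le\ell$ and $a\in[N]$. Node $(l-1,a)$ is joined to $(l,a)$ and to $(l,\pi_l(a))$. Level 0 holds the inputs and level $\ell$ the outputs.

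Start one token at each input. In round $l$, each pair of $\pi_l$ tosses an independent fair coin to decide whether its two tokens swap positions. The trajectories of the tokens are the paths $\Pi_i$.

Choose the matchings $\pi_l$ independently and uniformly. It suffices to show that the expected leak is $O(1/N)$. By Chebyshev's inequality, $|C|<N/3$ has probability $O(1/N)$. So fix $s\in C$ with $m=|C|\ge N/3$, and call the tokens in $C$ *hidden*.

Condition on the matchings and on the trajectories of the other tokens. This fixes exactly the coins of the pairs that those trajectories meet. All other coins remain independent and fair. It also fixes the set $C_l$ of positions of hidden tokens after round $l$.

Let $\psi_l$ be the conditional law of the position of token $s$ after round $l$. A pair with two hidden tokens averages its two values of $\psi_{l-1}$. Every other pair moves its values as its known coin dictates. In particular, $C_l$ and $\psi_l$ depend only on the first $l$ rounds.

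Put $\Phi_l=\sum_{a\in C_l}(\psi_l(a)-1/m)^2$. Then $\Phi_0\le1$ and
$$\Phi_l=\Phi_{l-1}-\frac12\sum_{\substack{\{a,b\}\in\pi_l\\ a,b\in C_{l-1}}}\big(\psi_{l-1}(a)-\psi_{l-1}(b)\big)^2.$$
The matching $\pi_l$ is independent of the earlier rounds and contains a given pair with probability $1/(N-1)$. The squared differences over all pairs in $C_{l-1}$ sum to $m\Phi_{l-1}$. Hence
$$\mathbb E\,\Phi_l=\Big(1-\frac{m}{2(N-1)}\Big)\mathbb E\,\Phi_{l-1}\le e^{-1/6}\,\mathbb E\,\Phi_{l-1},$$
and so $\mathbb E\,\Phi_\ell\le N^{-3}$.

By the Cauchy–Schwarz inequality, the total variation distance from $\psi_\ell$ to the uniform law on $C_\ell$ is at most $\frac12\sqrt{m\Phi_\ell}$. Its expectation is at most $1/(2N)$. Thus some choice of the matchings has leak $O(1/N)$. ∎
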